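# SINGLE CHANCE CONSTRAINTS CONTROL JOINT ONES: A DIMENSION-FREE CRAMÉR–WOLD THEOREM FOR THE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint chance constraints that are affine in a normal random vector, and ask when the normal law can be replaced by another probability measure, such as a scenario set. We prove that accuracy on single linear constraints is enough. Suppose the measure gives every halfspace its normal probability up to $\beta\exp(-C\log^{11}(m\log(e/\beta)/\eta))$, where $0<\beta,\eta\le1/2$. Then for every system of $m$ linear constraints with normal violation probability $p$, it gives the violation probability up to $\eta\max\{\beta,p\}$. The constant $C$ is absolute, and nothing is assumed about the dimension or the correlations. Examples show that a superpolynomial loss is unavoidable and that the theorem fails for convex quadratic constraints. As an application, the Monte Carlo step of the sequential convex program method can be replaced, for this class of constraints, by a deterministic scenario set of quasi-polynomial size.

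## 1. Introduction

We study programs of the form

$$
\text{(JCCDCP)}\qquad
\begin{aligned}
\text{minimize}\quad & f_1(x)-f_2(x)\\
\text{subject to}\quad & \Pr\{c_1(x,\xi)\le0,\dots,c_m(x,\xi)\le0\}\ge\alpha,\quad x\in\mathcal X,
\end{aligned}
$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and $f_1$, $f_2$ and the $c_i(\cdot,\xi)$ are convex. Throughout, $\xi$ is normal and each $c_i$ is affine in $\xi$. After an affine substitution, $\xi$ has the standard normal law $\gamma$ on $\mathbb R^d$. Singular covariance matrices are therefore included.

Hong, Yang and Zhang [13] approximate the chance constraint by a difference of two convex expectations. Xiao, Gu, Zhang and Zhang [21] extend this approach to DC (difference of convex) objectives and solve the approximation through a sequence of convex programs. Both papers estimate the expectations by Monte Carlo, and [21] ends by asking whether techniques of robust optimization could take the place of sampling.

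Whatever replaces $\gamma$, be it a scenario set or a family of laws, has to be accurate on the polyhedra $\{\xi:c_i(x,\xi)\le0,\ i=1,\dots,m\}$. Call an intersection of at most $m$ open or closed halfspaces an *$m$-polyhedron*. For a probability measure $\nu$ on $\mathbb R^d$, define

$$
\Delta_m(\nu):=\sup\{|\nu(K)-\gamma(K)| : K\text{ is an }m\text{-polyhedron}\}.
$$

Polyhedral discrepancies of this kind govern the stability of chance constrained programs [12]. The number $\Delta_1(\nu)$ involves only single constraints, that is, one-dimensional marginals. By the Cramér–Wold theorem [6], $\Delta_1(\nu)=0$ forces $\nu=\gamma$. The question is how much joint information remains when $\Delta_1(\nu)$ is only small.

Our main result, Theorem 3.3, says that for $0<\beta,\eta\le1/2$, every $\nu$ and every $m$-polyhedron $K$,

$$
\Delta_1(\nu)\le\beta\exp\Big(-C_0\log^{11}\frac{m\log(e/\beta)}{\eta}\Big)
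\ \Longrightarrow\
|\nu(K^c)-\gamma(K^c)|\le\eta\max\{\beta,\gamma(K^c)\}.
\tag{1}
$$

In particular, for $0<\delta\le1/2$,

$$
\Delta_1(\nu)\le\exp\big(-C\log^{11}(m/\delta)\big)\ \Longrightarrow\ \Delta_m(\nu)\le\delta. \tag{2}
$$

The dimension does not appear, and $\nu$ is arbitrary. The dependence on the risk level $\beta$ is nearly linear; already for $m=1$, no threshold above $\eta\beta$ would do.

The following works are the closest to ours.

- Known quantitative forms of the Cramér–Wold theorem, such as [4], have Hölder exponents that decay with the dimension. Applied to the span of $m$ normal vectors, such bounds require an accuracy that is exponentially small in $m$.
- Matching normal moments up to a degree polynomial in $m$ and $1/\delta$ gives $\Delta_m\le\delta$ [10, 14].
- The papers [5, 11, 17] construct particular point sets with $\Delta_m\le\delta$. The logarithm of their size is polynomial in $\log m$ and $1/\delta$. Their proofs depend on the construction and do not show that small $\Delta_1$ suffices.

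To our knowledge, no published result gives (2) with a polylogarithmic dependence on $m$ in the exponent, even for fixed $\delta$.

The proof has two new ingredients. First, a polytope of small Gaussian measure can be shrunk noticeably without losing half of its measure. We prove this with the dissection of Rogers [20]. It is a relative counterpart of the bounds on surface area and influence in [8, 16], and a Gaussian analogue of the satisfiability coding lemma [18]. Second, a polyhedron can be exhausted from inside by noisy copies of such shrunken polytopes. This approximates its indicator by a function of small Fourier norm, in the sense of Barron [2].

To pass from mean square approximation to a bound for every $\nu$, we use the device of Bazzi [3] and Razborov [19]. The overall plan is modelled on the theory of DNF formulas, where sparse Fourier approximation [15] is linked to the power of small-bias distributions [7].

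Section 2 proves the approximation theorem. Section 3 proves (1) and applies it to the sequential convex program method. Section 4 gives two examples that limit possible improvements, and Section 5 concludes.

## 2. Approximation of the joint indicator

The letters $C$ and $c$ denote positive absolute constants whose values may change. We write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$. An *$m$-polytope* is a bounded closed $m$-polyhedron.

### 2.1. Shrinking a polytope of small measure

**Lemma 2.1.** *Let $m\ge2$ and $\lambda\ge1$, and let $Q$ be an $m$-polytope with $\gamma(Q)\ge e^{-\lambda}$. Let $\bar y$ be the mean of $\gamma$ conditioned on $Q$, and put*

$$
\sigma=\frac1{1600\,\lambda\log 2m},\qquad Q^-=(1-\sigma)Q+\sigma\bar y .
$$

*Then:*

*(i) $\gamma(Q^-)\ge\gamma(Q)/2$.*

*(ii) There is a subspace $V$ with $\dim V\le4\lambda$ such that, with $\Pi$ the orthogonal projector onto $V^\perp$, every defining inequality $\langle a,y\rangle\le b$ of $Q$ satisfies*

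$$
b-\langle a,y\rangle\ge\tfrac12\sigma|\Pi a|\qquad\text{for all }y\in Q^-.
$$

**Proof.** In this proof, $\mathbb E$ refers to $\gamma$ conditioned on $Q$. Let $\Sigma$ be the covariance matrix of this law, with eigenvalues $\mu_i$. Its relative entropy with respect to $\gamma$ is $\log(1/\gamma(Q))$. Since normal laws maximize entropy for a given covariance,

$$
\lambda\ge\tfrac12|\bar y|^2+\tfrac12\sum_i(\mu_i-1-\log\mu_i). \tag{3}
$$

*Step 1: the dissection.* For a nonempty face $F$ of $Q$, let $v_F$ be its point of least norm. Each flag $Q=F_0\supset F_1\supset\dots\supset F_d$, with $F_l$ of codimension $l$, gives a simplex with vertices $v_l=v_{F_l}$.

The full-dimensional simplices among these cover $Q$ and have disjoint interiors. This follows by induction on dimension, because each face $F$ is subdivided by the cones with apex $v_F$ over those facets of $F$ that do not contain $v_F$. For $i\ge l$ we have $v_i\in F_l$, so the minimality of $v_l$ gives

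$$
\langle v_i,v_l\rangle\ge|v_l|^2\ge 0\qquad(i\ge l). \tag{4}
$$

*Step 2: a family of maps.* Let $h=1/(40\log2m)\le1/55$. Almost every $y\in Q$ lies in the interior of one simplex, say $y=\sum t_lv_l$, and has no partial sum $r_l=t_0+\dots+t_l$ equal to $h$. Let $j=j(y)$ be the least index with $r_j>h$. Define $z=z(y)$ by

$$
hz=\sum_{l<j}t_lv_l+\Big(h-\sum_{l<j}t_l\Big)v_j .
$$

Thus $z$ is a convex combination of $v_0,\dots,v_j$.

For $s>-1$, the map $y\mapsto y+shz$ replaces each $r_l$ by $r_l+s\min\{r_l,h\}$. This is an increasing bijection from $[0,1]$ onto $[0,1+sh]$. So, up to null sets, the map sends each simplex $S$ bijectively onto $(1+sh)S$, and $Q$ onto $(1+sh)Q$. In the coordinates $r_0,\dots,r_{d-1}$, its Jacobian is seen to be $(1+s)^j$. A change of variables and Jensen's inequality give, for every $w\in\mathbb R^d$,

$$
\log\frac{\gamma((1+sh)Q+w)}{\gamma(Q)}
\ge\mathbb E\Big[j\log(1+s)-\langle y,shz+w\rangle-\tfrac12|shz+w|^2\Big]. \tag{5}
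$$

*Step 3: the mean of $j$.* The vector $y-hz$ is a nonnegative combination of the $v_l$, so (4) yields

$$
\langle y,z\rangle\ge h|z|^2. \tag{6}
$$

Put $e_F=v_F/|v_F|$, with $e_F=0$ if $v_F=0$. For $l\le j$ we have $\sum_{i\ge l}t_i\ge1-h$. Hence $\langle y,v_l\rangle\ge(1-h)|v_l|^2$ by (4), and therefore

$$
\langle y,v_l\rangle=|v_l|\langle y,e_{F_l}\rangle\le\frac{\langle y,e_{F_l}\rangle^2}{1-h}.
$$

Let

$$
W(y)=\sum_F(2m)^{-\operatorname{codim}F}\exp\big(\langle y,e_F\rangle^2/4\big).
$$

There are at most $m^l$ faces of codimension $l$, so $\int W\,d\gamma\le2\sqrt2$ and $\mathbb E\log W\le\lambda+\log3$. For $l\le j$ we have $\langle y,e_{F_l}\rangle^2\le4(\log W+j\log2m)$. Consequently

$$
h\,\mathbb E\langle y,z\rangle\le\frac{4h}{1-h}\big(\lambda+\log3+\mathbb Ej\cdot\log2m\big)\le\frac{\lambda+\mathbb Ej}{5}.
$$

Take $s=1$ and $w=0$ in (5). The left side is at most $\lambda$. By (6), the right side is at least $\mathbb Ej\cdot\log2-\frac32h\,\mathbb E\langle y,z\rangle$. It follows that $\mathbb Ej\le4\lambda$.

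*Step 4: proof of (i).* Take $s=-\sigma/h=-1/(40\lambda)$ and $w=\sigma\bar y$ in (5). Then $(1+sh)Q+w=Q^-$ and $shz+w=\sigma(\bar y-z)$. By (6) and $\sigma\le h$,

$$
-\sigma\langle y,\bar y-z\rangle-\tfrac12\sigma^2|\bar y-z|^2\ge-\sigma\langle y,\bar y\rangle-\sigma^2|\bar y|^2 .
$$

We have $|\bar y|^2\le2\lambda$ by (3), and $\log(1+s)\ge2s$. Hence

$$
\log\frac{\gamma(Q^-)}{\gamma(Q)}\ge-\frac{\mathbb Ej}{20\lambda}-4\sigma\lambda\ge-\log2 .
$$

*Step 5: proof of (ii).* Let $V$ be spanned by the eigenvectors of $\Sigma$ with $\mu_i<1/4$. Each of them contributes more than $1/4$ to (3), so $\dim V\le4\lambda$.

Under the conditioned law, $b-\langle a,y\rangle$ is nonnegative and log-concave. Such a variable has increasing failure rate, so its standard deviation does not exceed its mean [1, Chapter 2]. For $y\in Q^-$ this gives

$$
b-\langle a,y\rangle\ge\sigma(b-\langle a,\bar y\rangle)\ge\sigma\sqrt{a^T\Sigma a}\ge\tfrac12\sigma|\Pi a|. \qquad\square
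$$

### 2.2. Approximation with small Fourier norm

For a function $\varphi(y)=\int e^{i\langle u,y\rangle}\,d\mu(u)$, where $\mu$ is a complex measure, define

$$
\|\varphi\|_*=\int(1+|u|)\,d|\mu|(u).
$$

Let $\mathcal B$ be the space of real functions for which this norm is finite. The norm is submultiplicative and does not increase on taking real parts. It is unchanged by translations, rotations and the addition of dummy variables. In one variable, the Cauchy–Schwarz inequality gives

$$
\|\chi\|_*\le C\|\chi\|_{H^2(\mathbb R)}, \tag{7}
$$

where $H^2$ is the Sobolev space.

**Lemma 2.2.** *Let $m\ge2$, $d\le m$ and $\lambda\ge\log2m$, and let $Q\subset\mathbb R^d$ be an $m$-polytope with $\gamma(Q)\ge e^{-\lambda}$. There is a random affine image $Q'$ of $Q$ such that*

$$
\mathbb E\,\gamma(Q\cap Q')\ge\gamma(Q)/4,
$$

*and the function $U=\mathbb E\,1_{Q\cap Q'}$ satisfies $\|U-\varphi\|_2\le e^{-\lambda}$ for some $\varphi\in\mathcal B$ with*

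$$
\log\|\varphi\|_*\le C\lambda^4\log^3(2m\lambda).
$$

**Proof.** Take $\sigma$, $Q^-$, $V$ and $\Pi$ from Lemma 2.1. Let $1-\rho=\sigma^2/(100\lambda)$, let $G$ have law $\gamma$, and put

$$
S_Gy=(I-\Pi)y+\Pi\big(\rho y+\sqrt{1-\rho^2}\,G\big),\qquad Q'=\{y:S_Gy\in Q^-\}.
$$

If $Y$ has law $\gamma$ and is independent of $G$, then $S_GY$ also has law $\gamma$. Moreover, $\langle a,Y-S_GY\rangle$ is centered normal with variance $2(1-\rho)|\Pi a|^2$.

By Lemma 2.1(ii), the event $\{Y\notin Q,\ S_GY\in Q^-\}$ forces $\langle a,Y-S_GY\rangle>\sigma|\Pi a|/2$ for one of the defining inequalities. Therefore

$$
\mathbb E\,\gamma(Q'\setminus Q)\le m\exp\Big(-\frac{\sigma^2}{16(1-\rho)}\Big)\le e^{-5\lambda}.
$$

Since $\mathbb E\gamma(Q')=\gamma(Q^-)\ge\gamma(Q)/2$, the first claim follows. With $U_0=\mathbb E1_{Q'}$ we have $0\le U_0-U\le1$, and so $\|U_0-U\|_2^2\le e^{-5\lambda}$.

It remains to approximate $U_0$. Choose coordinates so that the first $q=\dim V$ axes span $V$. We use the orthonormal basis

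$$
\prod_{l\le q}e^{2\pi ik_l\Phi(y_l)}\prod_{l>q}H_{k_l}(y_l),
$$

where $k_l\in\mathbb Z$ for $l\le q$, and the $H_k$, $k\ge0$, are the normalized Hermite polynomials. Write $\deg k=\sum_{l>q}k_l$. The coefficients of $U_0$ are those of $1_{Q^-}$ multiplied by $\rho^{\deg k}$.

On a line parallel to the $l$-th axis, $l\le q$, the function $1_{Q^-}$ is the indicator of an interval in the variable $\Phi(y_l)$. Its Fourier coefficients are at most $1/(\pi|k_l|)$ in modulus. So the terms with $|k_l|>J$ have total squared norm at most $1/J$.

Keep only the terms with

$$
|k_l|\le J:=\lceil4\lambda e^{4\lambda}\rceil\ \ (l\le q),\qquad
\deg k\le D:=\Big\lceil\frac{2\lambda}{1-\rho}\Big\rceil .
$$

The squared error is at most $q/J+\rho^{2D}\le2e^{-4\lambda}$. Note that $\lambda^2\le D\le C\lambda^4\log^2 2m$. The number of terms kept is at most $(2J+1)^q(d+1)^D\le(2m)^{CD}$, and each coefficient has modulus at most one.

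Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. In every term, replace each nonconstant factor $H_{k_l}(y_l)$ by $H_{k_l}(y_l)\chi(y_l/R)$. There are at most $D$ such factors, and their product has $L^4(\gamma)$ norm at most $3^{D/2}$ by hypercontractivity. Each term therefore changes by at most $3^{D/2}(2De^{-R^2/2})^{1/4}$ in $L^2(\gamma)$. For $R=C\sqrt{D\log2m}$ with $C$ large, the total change is at most $e^{-2\lambda}$.

Let $\varphi$ be the real part of the resulting sum. Then

$$
\|U-\varphi\|_2\le e^{-5\lambda/2}+(\sqrt2+1)e^{-2\lambda}\le e^{-\lambda}.
$$

To bound its norm, apply (7) to $e^{2\pi ik\Phi}-1$. This gives $\|e^{2\pi ik\Phi}\|_*\le CJ^2$ for $|k|\le J$. Next, $|H_k(t)|\le(|t|+\sqrt k)^k$ and $H_k'=\sqrt k\,H_{k-1}$, so (7) gives $\|H_k\,\chi(\cdot/R)\|_*\le(CR)^{2k}$ for $1\le k\le D$. Hence

$$
\|\varphi\|_*\le(2m)^{CD}(CJ^2)^q(CR)^{2D},
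$$

which is the required bound. $\square$

**Theorem 2.3.** *For every $d$, every $m$-polyhedron $K\subset\mathbb R^d$ and every $\tau\in(0,1/2]$, there is $\varphi\in\mathcal B$ with*

$$
\|1_K-\varphi\|_2\le\tau,\qquad\log\|\varphi\|_*\le C\log^{11}(m/\tau).
$$

**Proof.** We may take $K$ closed. By passing to the span of its normal vectors, we may assume $d\le m$. Intersecting $K$ with a large cube gives a $3m$-polytope $Q_0$ with $\|1_K-1_{Q_0}\|_2\le\tau/2$.

Let $\Lambda=2/\tau$, and let $k$ be the least integer with $\Lambda(3/4)^k\le\tau/8$. Put

$$
M=3m2^k,\qquad\lambda=2\log\frac{16(2M)^k}{\tau},\qquad\omega=2e^{-\lambda/2}.
$$

Then $(2M)^k\omega=\tau/8$. Let $B$ be $e^\lambda$ times the bound on $\|\varphi\|_*$ in Lemma 2.2, used with $M$ in place of $m$. With $\ell=\log(m/\tau)$ we have $k=O(\ell)$, $\log M=O(\ell)$ and $\lambda=O(\ell^2)$. Thus $\log B=O(\ell^{11})$.

On real $L^2(\gamma)$ consider the seminorm

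$$
\mathcal N(g)=\inf_{\varphi\in\mathcal B}\big\{\|g-\varphi\|_2+\|\varphi\|_*/B\big\}\le\|g\|_2 .
$$

It suffices to prove $\mathcal N(1_{Q_0})<\tau/2$. By the Hahn–Banach theorem there is $\psi$ with $\|\psi\|_2\le1$ such that $\langle\psi,g\rangle\le\mathcal N(g)$ for all $g$, with equality at $g=1_{Q_0}$. Define

$$
\Psi(Q)=\int_Q\min\{\psi,\Lambda\}\,d\gamma .
$$

We claim that for $0\le i\le k$ and every $(M/2^i)$-polytope $Q$,

$$
\Psi(Q)\le\Lambda(3/4)^i\gamma(Q)+(2M)^i\omega. \tag{8}
$$

The case $i=0$ is clear. Let $i\ge1$. If $\gamma(Q)<e^{-\lambda}$, then $\Psi(Q)\le\langle\psi,1_Q\rangle\le\omega$.

Otherwise take $Q'$ and $U$ from Lemma 2.2. Split $Q\setminus Q'$ according to the first inequality of $Q'$ that is violated. Up to null sets, this writes $Q\setminus Q'$ as a disjoint union of at most $M$ polytopes, each with at most $M/2^{i-1}$ inequalities. By the induction hypothesis,

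$$
\Psi(Q)\le\langle\psi,1_{Q\cap Q'}\rangle+\Lambda(3/4)^{i-1}\gamma(Q\setminus Q')+M(2M)^{i-1}\omega .
$$

Now take expectations. The first term becomes $\langle\psi,U\rangle\le\mathcal N(U)\le2e^{-\lambda}\le\omega$. In the second term, $\mathbb E\gamma(Q\setminus Q')\le\frac34\gamma(Q)$. This proves (8).

Finally, $[\psi-\Lambda]_+\le\psi^2/(4\Lambda)$. So (8) with $i=k$ gives

$$
\mathcal N(1_{Q_0})=\langle\psi,1_{Q_0}\rangle\le\Psi(Q_0)+\frac1{4\Lambda}\le\frac{3\tau}8 .\qquad\square
$$

## 3. From single to joint chance constraints

### 3.1. The reduction theorem

**Lemma 3.1.** *If $\Delta_1(\nu)\le\Delta\le1/2$, then for every $\varphi\in\mathcal B$,*

$$
\Big|\int\varphi\,d(\nu-\gamma)\Big|\le C\Delta\sqrt{\log(1/\Delta)}\,\|\varphi\|_* .
$$

**Proof.** It is enough to treat $e^{i|u|t}$, where $t=\langle u,y\rangle/|u|$. Let $R=\sqrt{2\log(1/\Delta)}$. The set $\{|t|>R\}$ has measure at most $4\Delta$ under both laws, so clipping $t$ to $[-R,R]$ costs at most $C\Delta$. The clipped function has total variation $2R|u|$. Integration by parts bounds its integral against $\nu-\gamma$ by $2R|u|\Delta$. $\square$

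Theorem 2.3 alone says nothing about a measure $\nu$ that is singular with respect to $\gamma$. The next lemma makes the approximation exact on $K$, following [3, 19]. Let $\gamma_w$ denote $\gamma$ translated by $w$.

**Lemma 3.2.** *Let $K$ be a closed $m$-polyhedron, $w\in\mathbb R^d$ and $\tau\in(0,1/2]$. There is $\varphi\in\mathcal B$ with $\varphi=1$ on $K$ and*

$$
\|\varphi-1_K\|_{L^2(\gamma_w)}\le\tau,\qquad\log\|\varphi\|_*\le C\log^{11}(m/\tau).
$$

**Proof.** By translation, assume $w=0$. Write $K^c=\bigcup A_i$, with $A_i=\{\langle a_i,y\rangle>b_i\}$ and $|a_i|=1$. The $m$-polyhedra

$$
P_i=A_i\setminus(A_1\cup\dots\cup A_{i-1}) \tag{9}
$$

partition $K^c$. Let $\tau'=\tau/(2m)$. By Theorem 2.3, choose $\varphi_i$ with $\|1_{P_i}-\varphi_i\|_2\le\tau'$.

Choose smooth functions $\theta_i$ of $\langle a_i,y\rangle$, with values in $[0,1]$, that vanish outside $A_i$ and satisfy

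$$
\|\theta_i-1_{A_i}\|_2\le\tau',\qquad\|\theta_i\|_*\le(1/\tau')^C.
$$

By (7), a cutoff supported in $(b_i,\infty)\cap[-\tau'^{-2},\tau'^{-2}]$ with transitions of width $\tau'^2/4$ will do. If this interval is too short for the transitions, take $\theta_i=0$.

Put $\varphi=1-\sum_i\theta_i\varphi_i$. Then $\varphi=1$ on $K$, and

$$
\varphi-1_K=\sum_i\big[\theta_i(1_{P_i}-\varphi_i)+(1-\theta_i)1_{P_i}\big]
$$

has norm at most $2m\tau'=\tau$. The bound on $\|\varphi\|_*$ follows from submultiplicativity. $\square$

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $d,m\ge1$ and $\beta,\eta\in(0,1/2]$, and put $\ell=\log(m\log(e/\beta)/\eta)$. If a probability measure $\nu$ on $\mathbb R^d$ satisfies*

$$
\Delta_1(\nu)\le\Delta:=\beta\exp(-C_0\ell^{11}),
$$

*then for every $m$-polyhedron $K$,*

$$
|\nu(K^c)-\gamma(K^c)|\le\eta\max\{\beta,\gamma(K^c)\}.
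$$

**Proof.** We first show that there is an absolute constant $C_1\geq1$ such that

$$
\nu(A\cap K')\le\gamma(A\cap K')+C_1\tau\max\{\beta,\gamma(A)\} \tag{10}
$$

for every halfspace $A=\{\langle a,y\rangle>b\}$ with $|a|=1$ and every closed $m$-polyhedron $K'$. Here $\tau=\eta/(2C_1m^2)$. The constant $C_1$ arising below does not depend on $\tau$. The constant $C_0$ is chosen last, and in particular so that $\Delta\le\tau\beta$.

Let $R=\sqrt{2\log(1/(\tau\beta))}\ge1$. Each of the sets $\{\langle a,y\rangle>R\}$ and $\{\langle a,y\rangle\le-R\}$ has $\nu$-measure at most $2\tau\beta$. So (10) holds if $b>R$. If $b<-R$, we may raise $b$ to $-R$ at a cost of $2\tau\beta$. Assume from now on that $|b|\le R$.

Let $\theta$ be a smooth function of $t=\langle a,y\rangle$ with values in $[0,1]$. We require that it equal $1$ on $[b,R]$ and be supported in $[b-\tau/R,\,R+1]$. By (7), we can arrange $\|\theta\|_*\le(R/\tau)^C$.

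Let $b_+=\max\{b,0\}$ and $w=b_+a$. On $\{t\ge b-\tau/R\}$,

$$
\frac{d\gamma}{d\gamma_w}=e^{-b_+t+b_+^2/2}\le e^{1-b_+^2/2}\le CR\,\gamma(A). \tag{11}
$$

The last step uses $\bar\Phi(b_+)\ge\Phi'(b_+)/(1+b_+)$. In particular, the strip $\{b-\tau/R\le t\le b\}$ has $\gamma$-measure at most $C\tau\gamma(A)$.

Take $\varphi$ from Lemma 3.2 for $K'$ and $w$, with accuracy $\tau/R$. Since $\varphi=1$ on $K'$, we have $\varphi^2=1_{K'}+(\varphi-1_{K'})^2$. By (11),

$$
\int\theta\varphi^2\,d\gamma\le\gamma(A\cap K')+C\tau\gamma(A).
$$

On the other hand, $1_{A\cap K'}\le\theta\varphi^2+1_{\{t>R\}}$ at every point. Integrating against $\nu$ and using Lemma 3.1, we obtain

$$
\nu(A\cap K')\le\gamma(A\cap K')+C\tau\gamma(A)+2\tau\beta+C\Delta\sqrt{\log(1/\Delta)}\,\|\theta\|_*\|\varphi\|_*^2 .
$$

Now $\log(mR/\tau)=O(\ell)$, so $\|\theta\|_*\|\varphi\|_*^2\le e^{C\ell^{11}}$ with $C$ independent of $C_0$. Also

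$$
\Delta\sqrt{\log(1/\Delta)}\le\beta\exp(\ell-C_0\ell^{11}/2).
$$

For $C_0$ large, the last term of the bound on $\nu(A\cap K')$ is therefore at most $\tau\beta$. This proves (10).

To prove the theorem we may assume that $K$ is closed, because every $m$-polyhedron is an increasing union of closed ones. Use the partition (9), and let $p=\max\{\beta,\gamma(K^c)\}$. Then $\gamma(A_i)\le p$ for all $i$. Each $P_i$ has the form $A_i\cap K'$, so (10) gives

$$
\nu(K^c)\le\gamma(K^c)+mC_1\tau p .
$$

For the opposite bound, write

$$
\nu(P_i)=\nu(A_i)-\sum_{j<i}\nu(A_i\cap P_j).
$$

Apply (10) to each $A_i\cap P_j$, after making the strict inequality in $P_j$ weak. This does not change the $\gamma$-measure. We get

$$
\nu(P_i)\ge\gamma(P_i)-\Delta-(m-1)C_1\tau p .
$$

Summing over $i$ gives $\nu(K^c)\ge\gamma(K^c)-m^2C_1\tau p$. Since $m^2C_1\tau\le\eta$, the theorem follows. $\square$

Taking $\beta=1/2$ and $\eta=\delta$ gives (2).

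**Remark 1.** Theorem 3.3 is also a statement of distributionally robust optimization. If a system of $m$ linear constraints has normal violation probability at most $\beta$, then its violation probability is at most $(1+\eta)\beta$ under every law whose one-dimensional marginals are within $\Delta$ of normal in Kolmogorov distance. Boole's inequality may lose a factor $m$ here.

### 3.2. The sequential convex program method without sampling

By Theorem 3.3, any sufficiently accurate construction for single constraints serves for joint constraints. We use the following one.

**Lemma 3.4.** *Let $\Delta\in(0,1/2]$ and $L=\log(8d/\Delta)$. In deterministic time $\exp(O(L\log^2L))$ one can list rational points of $\mathbb R^d$ whose empirical measure $\nu$ has $\Delta_1(\nu)\le\Delta$. They lie in the ball of radius $R=\sqrt d\,\lceil\sqrt{2L}\,\rceil$ about the origin.*

**Proof.** Gopalan, Kane and Meka [9, Corollary 1.2] give, for all $N_0$ and $\Delta'$, a polynomial-time map $\{0,1\}^r\to\{-1,1\}^{N_0}$ with

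$$
r=O\big(\log(N_0/\Delta')\,(\log\log(N_0/\Delta'))^2\big).
$$

On a uniform input, its output gives every halfspace its uniform probability up to $\Delta'$.

Take $\Delta'=\Delta/(8d)$, $b=\lceil1/\Delta'\rceil$ and $N_0=db^2$. Divide each output into $d$ blocks of $b^2$ signs, and let the $l$-th coordinate be the $l$-th block sum divided by $b$. By the Berry–Esseen theorem, the resulting points have $\Delta_1\le2\Delta'$. Clipping all coordinates at $\pm\lceil\sqrt{2L}\,\rceil$ moves a mass of at most $6d\Delta'$. $\square$

**Assumption 3.5.** Each $c_i(x,\xi)$ is affine in $\xi$, and convex and continuously differentiable in $x\in\mathbb R^n$.

Since $\mathcal X$ is compact, there is then a constant $\Gamma>0$ with the following property. For $x\in\mathcal X$ and $|e|=1$, the constant term and the gradient of the affine function $\xi\mapsto\langle\nabla_xc_i(x,\xi),e\rangle$ have norm at most $\Gamma$.

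For a law $\mu$ and $\varepsilon>0$, define as in [13, 21]

$$
g_1^\mu(x,t)=\int[t+\max_ic_i(x,\xi)]_+\,d\mu,\qquad g_2^\mu(x)=g_1^\mu(x,0),\qquad
\tilde p^\mu(x)=\frac{g_1^\mu(x,\varepsilon)-g_2^\mu(x)}\varepsilon .
$$

Problem $(P_\varepsilon)$ of [21] has the constraint $\tilde p^\gamma(x)\le\beta$, where $\beta=1-\alpha$. Its scenario version is

$$
(P^\nu_\varepsilon)\qquad\text{minimize } f_1(x)-f_2(x)\quad\text{subject to}\quad\tilde p^\nu(x)\le(1-2\eta)\beta,\quad x\in\mathcal X.
$$

For a multiplier $\kappa\ge0$, let

$$
\mathcal S^\mu(x,\kappa)=\partial f_1(x)-\partial f_2(x)+\frac\kappa\varepsilon\big(\partial_xg_1^\mu(x,\varepsilon)-\partial g_2^\mu(x)\big)+N_{\mathcal X}(x).
$$

We call $(x,\kappa)$ stationary for $(P_\varepsilon^\nu)$ if $x$ is feasible, $0\in\mathcal S^\nu(x,\kappa)$, and $\kappa=0$ unless the constraint on $\tilde p^\nu$ is active.

**Theorem 3.6.** *Suppose Assumption 3.5 holds, $\beta\in(0,1/2]$ and $\eta\in(0,1/4)$. Let $\nu$, $L$ and $R$ come from Lemma 3.4, where $\Delta$ is the threshold of Theorem 3.3 for $m+1$ constraints. Then*

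$$
L=O\big(\log(d/\beta)+\log^{11}(m/\eta)\big),
$$

*and the following hold for every $\varepsilon>0$.*

*(i) Every feasible point of $(P_\varepsilon^\nu)$ is feasible for $(P_\varepsilon)$ and for JCCDCP. Every $x\in\mathcal X$ with $\tilde p^\gamma(x)\le(1-4\eta)\beta$ is feasible for $(P_\varepsilon^\nu)$.*

*(ii) If $(x,\kappa)$ is stationary for $(P^\nu_\varepsilon)$, then*

$$
\operatorname{dist}\big(0,\mathcal S^\gamma(x,\kappa)\big)\le12\,\kappa\,m\Gamma R\eta/\varepsilon ,
$$

*and either $\kappa=0$ or $\tilde p^\gamma(x)\ge(1-4\eta)\beta$.*

**Proof.** The bound on $L$ follows from $(\log\log(e/\beta))^{11}\le C\log(e/\beta)$.

We have

$$
\tilde p^\mu(x)=\int_0^1\mu\{\max_ic_i(x,\xi)>-\varepsilon t\}\,dt .
$$

So $\tilde p^\gamma$ dominates the violation probability, and Theorem 3.3 gives

$$
|\tilde p^\nu-\tilde p^\gamma|\le\eta(\beta+\tilde p^\gamma).
$$

This proves (i) and the last assertion of (ii).

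For the rest of (ii), note that $\Delta_{m+1}(\nu)\le\eta$. Let $P$ be an $m$-polyhedron, and let $l$ be affine with constant term and gradient bounded by $\Gamma$. Then

$$
\int_Pl\,d(\nu-\gamma)=\int_0^\infty\big[(\nu-\gamma)(P\cap\{l>r\})-(\nu-\gamma)(P\cap\{l<-r\})\big]\,dr .
$$

The range $r\le\Gamma(1+R)$ contributes at most $4\Gamma R\eta$ in absolute value. Beyond it the $\nu$-terms vanish, and the $\gamma$-terms contribute at most $2\Gamma\int_R^\infty\bar\Phi\le2\Gamma\bar\Phi(R)$. Moreover, $\bar\Phi(R)\le\Delta_1(\nu)\le\eta$, because $\nu$ is supported in the ball of radius $R$. Hence

$$
\Big|\int_Pl\,d(\nu-\gamma)\Big|\le6\Gamma R\eta. \tag{12}
$$

Fix $x\in\mathcal X$, $t\in\{0,\varepsilon\}$ and a unit vector $e$. Put $c_0=-t$, $l_0=0$ and $l_i(\xi)=\langle\nabla_xc_i(x,\xi),e\rangle$ for $i\geq1$. The derivative of $g_1^\mu(\cdot,t)$ at $x$ in direction $e$ is $\int l_*\,d\mu$. Here $l_*(\xi)$ is the largest $l_i(\xi)$ among the indices $0\le i\le m$ that maximize $c_i(x,\xi)$.

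For $s>0$, let $i_s(\xi)$ be the least index maximizing $c_i+sl_i$. Each set $\{i_s=i\}$ is an $m$-polyhedron, and $l_{i_s}\to l_*$ pointwise as $s\downarrow0$. By (12) and dominated convergence, the directional derivatives for $\nu$ and $\gamma$ differ by at most $6m\Gamma R\eta$.

These derivatives are the support functions of the two subdifferentials, which are therefore within Hausdorff distance $6m\Gamma R\eta$. Using this for both values of $t$ proves (ii). $\square$

**Remark 2.** Started at a feasible point of $(P_\varepsilon^\nu)$, Algorithm 1 of [21] solves convex inner approximations and so stays feasible. By (i), every iterate satisfies the true chance constraint with certainty. The radius $R$ grows only polylogarithmically in $1/\eta$. Hence the residual in (ii) can be brought below $\zeta\kappa$ with a number of scenarios that is quasi-polynomial in $d$, $m$, $\Gamma$, $1/\beta$, $1/\varepsilon$ and $1/\zeta$. We make no claim about the number of iterations.

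## 4. Examples

Both examples use measures $\nu=(1+g)\gamma$ with $|g|\le1$ and $\int g\,d\gamma=0$. Write $\hat g(u)=\int g\,e^{i\langle u,y\rangle}d\gamma$, and suppose $|\hat g|\le\vartheta\le1$. Since also $|\hat g(u)|\le|u|$, Esseen's smoothing inequality with cutoff $1/\vartheta$ gives

$$
\Delta_1(\nu)\le C\vartheta\log(e/\vartheta)\le C\sqrt\vartheta. \tag{13}
$$

### 4.1. A polynomial loss is impossible

**Proposition 4.1.** *For all sufficiently large $s$ and all $k\ge1$, with $m=sk$, there is a probability measure $\nu$ on $\mathbb R^m$ such that*

$$
\Delta_1(\nu)\le s^{-k/5},\qquad\Delta_m(\nu)\ge2^{-k}.
$$

**Proof.** Define $b$ by $\Phi(b)^s=1/2$, and let $p=\bar\Phi(b)$. For large $s$ we have $p\le1/s$ and $1\le b\le C\sqrt{\log s}$. On $\mathbb R^s$ let

$$
g_0=2\cdot1\{y_1\le b,\dots,y_s\le b\}-1 .
$$

Put $e_l=e^{-u_l^2/2}$ and $r_l=(1-p)^{-1}\int_b^\infty(e^{iu_lt}-e_l)\,d\Phi(t)$. Then

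$$
\hat g_0(u)=\prod_l(e_l-r_l)-\prod_le_l,\qquad
|r_l|\le Cpb\min\{1,|u_l|\}\le Cpb\sqrt{1-e_l^2}.
$$

Expand the product over nonempty $S\subset\{1,\dots,s\}$, and apply the Cauchy–Schwarz inequality together with $\sum_S\prod_{l\in S}(1-e_l^2)\prod_{l\notin S}e_l^2=1$. This gives

$$
|\hat g_0(u)|^2\le(1+C^2p^2b^2)^s-1\le C(\log s)/s .
$$

Let $g$ be the product of $k$ copies of $g_0$ in separate blocks of variables. Then (13) holds with $\vartheta=(C(\log s)/s)^{k/2}$, which gives the first bound. For $K=\{y:y_l\le b\text{ for all }l\}$ we have $g=1$ on $K$. Hence $\nu(K)-\gamma(K)=\gamma(K)=2^{-k}$. $\square$

Taking $s=2^k$ shows that the exponent $11$ in (2) cannot be lowered below $2$.

### 4.2. Quadratic constraints behave differently

The first test problem in [21] has constraints that are convex quadratic in $\xi$. For such constraints there is no analogue of (2), even when $m=1$.

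**Proposition 4.2.** *For infinitely many $d$ there are a probability measure $\nu$ and a ball $K$ in $\mathbb R^d$ with*

$$
\Delta_1(\nu)\le C2^{-d/8},\qquad|\nu(K)-\gamma(K)|\ge c/\sqrt d .
$$

**Proof.** Let $g(y)=\cos(|y|^2/2)$. We have

$$
\int e^{\pm i|y|^2/2}e^{i\langle u,y\rangle}d\gamma=(1\mp i)^{-d/2}\exp\Big(-\frac{|u|^2}{2(1\mp i)}\Big).
$$

Hence $|\hat g|\le2^{-d/4}$, and $\int g\,d\gamma=0$ when $d\equiv4\pmod8$. The first bound follows from (13).

Let $t$ be a multiple of $2\pi$ nearest to $d/2$. For large $d$, the shell $\{\,|\,|y|^2/2-t\,|\le1\}$ has $\gamma$-measure at least $c/\sqrt d$, by Stirling's formula. On this shell $g\ge1/2$. The shell is the difference of two balls, so one of them satisfies the second bound. $\square$

## 5. Conclusions

For constraints that are affine in a normal vector, we have shown that one-dimensional marginals determine joint violation probabilities with a quasi-polynomial loss. The bound does not depend on the dimension and is nearly linear in the risk level. It yields both a distributionally robust guarantee and a deterministic substitute for the Monte Carlo step in [13, 21].

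The result is structural: our scenario sets are far larger than the random samples used in practice. The best exponent in (2) lies between $2$ and $11$, and we do not know its value. It also remains open whether the normal law can be replaced by an arbitrary log-concave law.
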